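# Unweighted Hypergraph Cover with Hard Capacities: Ratio f + ε in Almost-Linear Time for Fixed f and ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unweighted vertex cover with hard capacities on hypergraphs with $m$ edges, each of size at most $f$. Parallel edges are allowed. Saha and Khuller [ICALP 2012] gave the first $O(f)$-approximation. Kao [SODA 2017] and Wong [SODA 2017] reached the ratio $f$, which is optimal for fixed $f$ under the Unique Games Conjecture. All of these algorithms begin by solving a linear program exactly, and the last two go on to solve a sequence of further ones.

We give a deterministic $(f+\varepsilon)$-approximation that runs in time $m^{1+o(1)}(f/\varepsilon)^{O(1)}$. For fixed $f$ and $\varepsilon$ this is almost linear. The algorithm has two parts. The first finds an exactly feasible, nearly optimal LP solution using maximum flows. The second rounds any feasible LP solution by independent sampling and greedy alteration, losing only the factor $f$ despite the correlations that parallel edges create. The rounding also gives ratio exactly $f$ from a single LP solve. For partial cover, we find a solution of size at most $(f+\varepsilon)\mathrm{OPT}+1$, again in time $m^{1+o(1)}(f/\varepsilon)^{O(1)}$.

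## 1 Introduction

Vertex cover in a hypergraph whose edges have at most $f$ vertices can be approximated within a factor $f$ in linear time [2]. This is the same problem as set cover in which every element lies in at most $f$ sets. For fixed $f$, no smaller constant is achievable in polynomial time if the Unique Games Conjecture holds and P ≠ NP [16]. A recent preprint gives a proof of that conjecture [17]. We ask whether a nearly optimal ratio and a nearly optimal running time can still be had together when vertices have hard capacities.

An instance is a hypergraph $G=(V,E)$ with $n$ vertices and $m\ge1$ edges. Parallel edges are listed separately. Every edge has between $1$ and $f$ vertices, where $f\ge2$ is an integer. Each vertex $v$ has a capacity $k(v)$ and a multiplicity $b(v)$, both positive integers. A *cover* takes an integer number $x(v)\le b(v)$ of copies of each vertex, so that the edges can be assigned to their endpoints with at most $k(v)x(v)$ edges going to $v$. Its size is $\sum_v x(v)$, and OPT is the minimum size.

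If multiplicities are unlimited, the primal-dual method of Guha et al. [13] gives ratio $f$, even with vertex weights. With limited multiplicities, Wolsey's greedy algorithm [21] gives a logarithmic ratio. Chuzhoy and Naor [8] showed that the weighted problem is as hard as set cover already on graphs. They also gave a 3-approximation for unweighted simple graphs, which Gandhi et al. [12] improved to 2.

Saha and Khuller [19] were the first to handle parallel edges and hyperedges. Their ratios are 34 for multigraphs with unit multiplicities and $\max(65,6f)$ in general. Cheung, Goemans and Wong [7] lowered these to 2.155 and $2f$. Kao [15] and Wong [22] then independently obtained $f$. Shiau et al. [20] extended the ratio $f$ to partial cover, and Dabas, Khuller and Rivkin [9] studied several coverage requirements at once.

The tight algorithms are slow. Kao's runs for $O(m)$ rounds and computes an optimal extreme point of an LP in each. Wong gives faster variants in which the later LPs are simpler, but they still start from an optimal solution of the full relaxation. We know of no earlier constant-factor algorithm with almost-linear running time, even for simple graphs. *We show that ratio $f+\varepsilon$ can be achieved deterministically in time $m^{1+o(1)}(f/\varepsilon)^{O(1)}$.*

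Running time matters in the application described in [19], where jobs are edges, machines are vertices, and $f$ is the number of replicas of a data item. Such instances have small $f$ and large $m$.

### 1.1 Our Approach and Contributions

There are two obstacles. The first is the rounding. The algorithms of [8, 12] take the vertices with large LP value, sample the others, and repair what is left. This is fast, but the known analyses need concentration bounds that fail for parallel edges. The tight algorithms use extreme points instead.

We return to sampling. Following [19], we express the repair as a multi-set multi-cover problem, with one constraint for each vertex of large LP value. Each constraint is repaired separately by adding its largest missing sets. Rounding and then fixing rows one at a time is a familiar technique for covering programs (see [4]). Here we need a sharp bound on its cost. We apply a Chernoff bound at a different scale for each set that might be added, and the resulting bounds telescope. The expected repair cost then fits within the part of the budget $f\,x(u)$ that the vertex $u$ has not spent on itself.

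The second obstacle is the LP. Fast solvers for mixed packing and covering LPs [23] violate constraints by a factor $1+\varepsilon$, which is too much here. Consider a star with $(1+\varepsilon)k$ leaves whose center has one copy and capacity $k$. A cover needs $\varepsilon k$ leaves, while the slightly overloaded center needs none. Fleischer [10] obtains exact feasibility for explicit covering LPs with upper bounds, but our LP has exponentially many rows when written in that form.

We use an exponential potential in the spirit of Young [23]. Ours sums the number of uncovered edges over all scales of the current vector, with the hard bounds imposed at each scale. Its subgradients come from minimum cuts and change monotonically. We can therefore raise many variables at once, using the adaptive step size of Chekuri and Quanrud [5].

Our results, all for unweighted instances with arbitrary capacities and multiplicities, are as follows.

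- For every $\varepsilon\in(0,1]$, there is a deterministic $(f+\varepsilon)$-approximation with running time $m^{1+o(1)}(f/\varepsilon)^{O(1)}$ (Theorem 4). For multigraphs the ratio is $2+\varepsilon$.
- Any feasible LP solution can be rounded, with $O(fm\log m)$ arithmetic operations, to a cover whose expected size is at most $f$ times its value (Theorem 2). Derandomizing gives ratio exactly $f$ from one LP solve (Corollary 1).
- For partial cover, a solution of size at most $(f+\varepsilon)\mathrm{OPT}+1$ can be found deterministically in time $m^{1+o(1)}(f/\varepsilon)^{O(1)}$ (Theorem 5).

Section 2 describes the algorithm. The proofs and the extension to partial cover are in the Appendix.

## 2 Vertex Cover on Hypergraphs with Hard Capacities

We delete isolated vertices, so $n\le fm$. We also assume $k(v),b(v)\le m$, since larger values can be lowered without changing OPT. Let $E(v)$ be the set of edges containing $v$. The standard relaxation is to minimize $\sum_v x(v)$ subject to

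$$\sum_{v\in e}y(e,v)=1\qquad \forall e\in E,\tag{1}$$

$$0\le y(e,v)\le x(v)\qquad\forall e\in E,\ v\in e,\tag{2}$$

$$\sum_{e\in E(v)}y(e,v)\le k(v)x(v)\qquad\forall v\in V,\tag{3}$$

$$0\le x(v)\le b(v)\qquad\forall v\in V.\tag{4}$$

For a vector $x\ge0$, let $\mathcal N(x)$ be the following network. The source has an arc of capacity 1 to each edge $e$. Each edge has an arc of capacity $x(v)$ to each endpoint $v$. Each vertex $v$ has an arc of capacity $k(v)x(v)$ to the sink. For $A\subseteq E$, define

$$\rho_v(A)=\min\{k(v),|A\cap E(v)|\},\qquad h_x(A)=|A|-\sum_v x(v)\rho_v(A),\qquad D(x)=\max_{A\subseteq E}h_x(A).$$

Note that $D(x)\ge0$. The next lemma is a standard fact about parametric cuts (compare [11]).

**Lemma 1.** *The maximum flow in $\mathcal N(x)$ has value $m-D(x)$. The function $h_x$ has an inclusion-wise smallest maximizer $A(x)$, which can be read off a maximum flow. If $x\le x'$, then $A(x')\subseteq A(x)$.*

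Thus a vector $0\le x\le b$ extends to a feasible LP solution exactly when $D(x)=0$. One flow in $\mathcal N(b)$ decides whether a cover exists, and we assume that one does. The LP optimum $L$ then satisfies $1\le L\le \mathrm{OPT}\le m$.

The only external result we need is the following.

**Fact** (van den Brand et al. [3, Theorem 1.1], derandomizing [6]). *In a network with $M$ arcs and integer capacities at most $C$, an integral maximum flow can be computed deterministically in time $M^{1+o(1)}\log C$.*

### 2.1 Rounding Algorithm

Let $(x,y)$ be any feasible LP solution, and put $\lambda=f/(f-1)$.

**Step 1. Selecting large vertices.** Let $U=\{u: x(u)\ge1/f\}$ and $W=V\setminus U$. We take $\lceil x(u)\rceil$ copies of each $u\in U$. Define

$$s(u)=\frac{x(u)}{\lceil x(u)\rceil}\in\Big[\frac1f,1\Big],\qquad \kappa(u)=\frac{f s(u)-1}{f-1}\in[0,1].$$

Since $(\lceil x(u)\rceil-1)(fs(u)-1)\ge0$, we have

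$$\lceil x(u)\rceil+(f-1)\kappa(u)\le f\,x(u).\tag{5}$$

So $u$ can pay for $(f-1)\kappa(u)$ further vertices.

**Step 2. Giving each edge one helper.** Let $Y(e)=\sum_{u\in e\cap U}y(e,u)$. Some endpoint of $e$ has $y$-value at least $1/f$, and it lies in $U$ by (2). Hence $Y(e)>0$ and $|e\cap W|\le f-1$. For $u\in e\cap U$, put $\sigma(e,u)=y(e,u)/Y(e)$.

If $Y(e)<1$, the *helper* $w(e)$ is a vertex of $e\cap W$ with the largest $y$-value, and we set

$$z(e)=\frac{1-Y(e)}{(f-1)\,x(w(e))}\le\frac{y(e,w(e))}{x(w(e))}\le1.\tag{6}$$

Let $X\in\{0,1\}^W$ indicate the vertices of $W$ that we eventually take, one copy each. Edge $e$ sends the amount $z(e)X_{w(e)}$ to its helper. This amount is read as 0 if $Y(e)=1$. The remainder is divided among $e\cap U$ in the proportions $\sigma(e,u)$. A related redistribution is used for soft capacities in [9].

**Step 3. Forming the multi-set multi-cover instance.** For $u\in U$, let

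$$C(u)=\{e\in E(u): y(e,u)>0,\ Y(e)<s(u)\}.$$

The *helpers of $u$* are the vertices $w(e)$ with $e\in C(u)$. Write $t^{\uparrow}$ and $t^{\downarrow}$ for $t$ rounded up and down to a multiple of $1/(4fm)$. This rounding only serves to keep the numbers short. Define

$$a(u,w)=\sum_{e\in C(u):\,w(e)=w}\big(\sigma(e,u)z(e)\big)^{\uparrow},\qquad r(u)=\sum_{e\in C(u)}\Big(\sigma(e,u)\Big(1-\frac{Y(e)}{s(u)}\Big)\Big)^{\downarrow}.$$

**Lemma 2.** *Suppose that $\sum_w a(u,w)X_w\ge r(u)$ for all $u\in U$. Then $X$ and the copies taken in Step 1 form a cover.*

**Lemma 3.** *For each helper $w$ of $u$, let $\xi(u,w)=1-\frac{1-(f-1)x(w)}{s(u)}$. Then*

$$0<\xi(u,w)<\frac1\lambda,\qquad 1-fx(w)\le\kappa(u)\big(1-\lambda\xi(u,w)\big),\qquad r(u)\le\sum_w a(u,w)\xi(u,w).$$

**Step 4. Sampling.** We sample each $w\in W$ independently with probability $fx(w)$.

**Step 5. Alteration.** Each $u\in U$ scans its helpers in nonincreasing order of the weights $a(u,w)$. It adds unsampled helpers for as long as the sampled helpers and its own additions have total weight below $r(u)$. By Lemma 3, the full set of helpers has weight at least $r(u)$, so the scan succeeds.

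The next theorem bounds the cost of one scan. A *decreasing product* is a function $c\prod_j g_j(X_j)$ on binary vectors, with $c\ge0$ and $g_j(0)\ge g_j(1)\ge0$.

**Theorem 1.** *Let $a_1\ge\dots\ge a_d>0$, $\kappa\in[0,1]$, $\xi_j\in[0,1/\lambda]$ and $r\le\sum_j a_j\xi_j$. Let $X_1,\dots,X_d$ be independent binary variables with $\Pr[X_j=0]\le\kappa(1-\lambda\xi_j)$. Let $Z$ be the number of indices that the scan adds. Then*

$$\mathsf E[Z]\le(f-1)\kappa.$$

*Moreover, for each integer $K\ge1$ there is an explicit sum $\Phi$ of at most $K+1$ decreasing products such that $Z\le\Phi$ on every binary vector and $\mathsf E[\Phi]\le(f-1)\kappa+d\exp(-K/f^2)$.*

The function $\Phi$ is a pessimistic estimator in the sense of Raghavan [18], and we use it to derandomize Step 4.

**Theorem 2.** *From any feasible $(x,y)$, Steps 1–5 find a cover of expected size at most $f\sum_vx(v)$ using $O(fm\log m)$ arithmetic operations. For $\eta\in(0,1)$, a deterministic version finds a cover of size at most $f\sum_v x(v)+\eta$ using $f^3m\log^{O(1)}(fm/\eta)$ operations. One maximum flow then gives the assignment of the edges.*

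Apply this to an optimal LP solution with $\eta=1/2$. Both the size of the cover and $f\cdot\mathrm{OPT}$ are integers, so we obtain the following.

**Corollary 1.** *There is a deterministic $f$-approximation that solves one LP, computes one maximum flow, and performs $f^3m\log^{O(1)}(fm)$ further operations.*

### 2.2 Solving the LP by Maximum Flows

Let $1/\gamma\ge20$ be an integer, and set

$$\beta=1-\gamma,\qquad Q=3n^2/\gamma^2,\qquad T=\lceil\gamma^{-2}\ln(3mQ/\gamma^2)\rceil.$$

We grow a vector $x$ from zero until it is about $T$ times a feasible solution. For $t=1,\dots,T$, its version at scale $t$ is $x^{(t)}(v)=\min\{b(v),x(v)/t\}$. Define

$$D_t(x)=t\,D(x^{(t)})=\max_{A\subseteq E}\Big(t|A|-\sum_v\min\{t\,b(v),x(v)\}\,\rho_v(A)\Big).$$

The *potential* and the *price* of a vertex $v$ are

$$\Psi(x)=\sum_{t=1}^T\beta^tD_t(x),\qquad \pi_v(x)=\sum_{\substack{1\le t\le T\\ x(v)<t\,b(v)}}\beta^t\rho_v\big(A(x^{(t)})\big).$$

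All prices at a given $x$ can be computed with $T$ maximum flows.

**Lemma 4.** *For all $x,x'\ge0$, the following hold.*

*(a) If $x\le x'$, then $\Psi(x')\le\Psi(x)$ and $\pi(x')\le\pi(x)$.*

*(b) $\Psi(x')\ge\Psi(x)-\langle\pi(x),x'-x\rangle$.*

*(c) $\gamma\Psi(x)\le L\max_v\pi_v(x)$.*

By (c), some vertex always has a high price relative to the potential. Algorithm 1 raises all vertices whose price is nearly the highest, until more than a $\gamma$ fraction of them lose this property. By (a), the step length can be found by binary search.

**Algorithm 1** Computing a feasible LP solution

```
1: x ← 0;  τ ← m/γ
2: while D_T(x) > 0 do
3:     B ← { v : π_v(x) ≥ βτ }
4:     if B is empty then τ ← βτ
5:     else
6:         δ ← the least positive multiple of 1/Q such that fewer than
               β|B| vertices v in B have π_v(x + δ·1_B) ≥ βτ
7:         x ← x + δ·1_B
8: return x^(T), with y taken from a maximum flow in N(x^(T))
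```

**Theorem 3.** *Algorithm 1 returns a feasible solution of (1)–(4) of value at most $(1+6\gamma)L$. It computes $O(\gamma^{-5}\log^4(fm/\gamma))$ maximum flows, in networks with $O(fm)$ arcs and integer capacities at most $(fm/\gamma)^{O(1)}$. Its other work takes time $fm\,(\gamma^{-1}\log(fm))^{O(1)}$.*

Combining the two parts gives the main result.

**Theorem 4.** *For every $\varepsilon\in(0,1]$, unweighted vertex cover with hard capacities, on hypergraphs with $m$ edges of size at most $f$, has a deterministic $(f+\varepsilon)$-approximation running in time $m^{1+o(1)}(f/\varepsilon)^{O(1)}$.*

*Proof.* Run Algorithm 1 with $\gamma=1/\lceil12f/\varepsilon\rceil$, and apply Theorem 2 with $\eta=\varepsilon/2$. The cover has size at most $f(1+6\gamma)L+\varepsilon/2\le(f+\varepsilon)\mathrm{OPT}$. The LP solution consists of multiples of $1/(TQ)$, so the rounding works with numbers of $O(\log(fm/\varepsilon))$ bits. The time bound follows from Theorems 2 and 3 and the Fact. ∎

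We do not know whether ratio exactly $f$ is possible in almost-linear time.

# APPENDIX

## 3 Proofs for the Rounding Algorithm

### 3.1 Proof of Lemma 1

Fix the set $A$ of edge nodes on the source side of a cut. A vertex $v$ contributes $k(v)x(v)$ to the cut if it is on the source side, and $|A\cap E(v)|\,x(v)$ otherwise. The cheapest cut for this $A$ therefore has capacity $m-h_x(A)$. This gives the flow value.

The nodes reachable from the source in the residual network of a maximum flow form the smallest source side of a minimum cut. The edge nodes among them therefore form the smallest maximizer of $h_x$.

Now let $x\le x'$, $A=A(x)$ and $A'=A(x')$. Each $\rho_v$ is monotone and submodular. Using these two properties in turn,

$$h_{x'}(A\cap A')-h_{x'}(A')\ \ge\ h_x(A\cap A')-h_x(A')\ \ge\ h_x(A)-h_x(A\cup A')\ \ge\ 0.$$

So $A\cap A'$ maximizes $h_{x'}$, and hence $A'\subseteq A$. ∎

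### 3.2 Proof of Lemma 2

Consider the fractional assignment of Step 2. It assigns every edge completely and uses only chosen vertices. By (6) and (3), a chosen $w\in W$ receives at most $\sum_e y(e,w)/x(w)\le k(w)$.

By (3), the capacity of $u\in U$ satisfies

$$k(u)\lceil x(u)\rceil=\frac{k(u)x(u)}{s(u)}\ge\sum_{e\in E(u)}\sigma(e,u)\frac{Y(e)}{s(u)}.$$

Its load minus its capacity is therefore at most

$$\sum_{e\in E(u)}\sigma(e,u)\Big(1-\frac{Y(e)}{s(u)}-z(e)X_{w(e)}\Big).$$

The terms with $e\notin C(u)$ are nonpositive. The others sum to at most

$$r(u)-\sum_wa(u,w)X_w+\frac{2|C(u)|}{4fm}\le\frac{|C(u)|}{2fm}.$$

Since $\sum_u|C(u)|\le fm$, the total overload is at most $1/2$.

Let $\bar x\le b$ be the integer vector of chosen copies. Discarding the overload leaves a flow of value at least $m-1/2$ in $\mathcal N(\bar x)$. This network has integer capacities, so it has an integral flow of value $m$. That flow is the required assignment. ∎

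### 3.3 Proof of Lemma 3

Write $s=s(u)$, $\kappa=\kappa(u)$ and $\xi=\xi(u,w)$. Let $e\in C(u)$ have helper $w$. By (6), $(f-1)x(w)z(e)=1-Y(e)$. Since $z(e)\le1$ and $1-1/s\le0$,

$$z(e)\xi=z(e)\Big(1-\frac1s\Big)+\frac{1-Y(e)}s\ \ge\ 1-\frac{Y(e)}s\ >\ 0.$$

Hence $\xi>0$. Multiplying by $\sigma(e,u)$ and summing over $C(u)$ gives $r(u)\le\sum_wa(u,w)\xi(u,w)$, because $r$ was rounded down and $a$ was rounded up.

Put $q=1-fx(w)>0$. Then $\xi=1-\frac{1+(f-1)q}{fs}$, so $\xi>0$ is equivalent to $q<\kappa$. Also,

$$1-\lambda\xi=\frac{1-s+(f-1)q}{(f-1)s}>0.$$

Finally, the identity $(f-1)(\kappa-s)=s-1$ gives

$$\kappa(1-\lambda\xi)-q=\frac{\kappa(1-s)+(f-1)q(\kappa-s)}{(f-1)s}=\frac{(1-s)(\kappa-q)}{(f-1)s}\ge0.\qquad∎$$

### 3.4 Proof of Theorem 1

In this subsection, $e$ denotes the base of the natural logarithm. The scan adds index $i$ exactly when

$$X_i=0\quad\text{and}\quad\sum_{j<i}a_j+\sum_{j>i}a_jX_j<r.\tag{7}$$

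For $t\ge0$, define

$$H_i(t)=\exp\Big(\frac t{a_i}\Big(r-\sum_{j<i}a_j-\sum_{j>i}a_jX_j\Big)\Big).$$

The function $(1-X_i)H_i(t)$ is a decreasing product, and it is at least the indicator of (7).

The hypothesis gives $\Pr[X_j=1]\ge\lambda\xi_j$. For $c\in[0,1]$, concavity gives $1-e^{-tc}\ge c(1-e^{-t})$. Hence

$$\mathsf E\,e^{-tcX_j}\le\exp\big(-\lambda(1-e^{-t})c\,\xi_j\big).$$

We apply this with $c=a_j/a_i$ for each $j>i$. By independence,

$$\mathsf E\,H_i(t)\le\exp\Big(\frac t{a_i}\Big(r-\sum_{j<i}a_j\Big)-\lambda(1-e^{-t})\sum_{j>i}\frac{a_j}{a_i}\xi_j\Big).\tag{8}$$

**A telescoping bound.** Let $\theta>0$ satisfy $\lambda(1-e^{-\theta})\ge\theta$. Put

$$h=\frac1{1-e^{-\theta}},\qquad P_i=\exp\Big(-\theta\sum_{j\le i}(1-\xi_j)\Big),\qquad G_i=(1-X_i)H_i(\theta).$$

In particular $P_0=1$. Substitute $r\le\sum_ja_j\xi_j$ into (8), and use $a_j\ge a_i$ for $j<i$. This gives

$$\mathsf E\,H_i(\theta)\le\exp\Big(\theta\xi_i-\theta\sum_{j<i}\frac{a_j}{a_i}(1-\xi_j)\Big)\le e^{\theta\xi_i}P_{i-1}.\tag{9}$$

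Since $\lambda\ge h\theta$, we have $h-\lambda\xi\le h(1-\theta\xi)\le he^{-\theta\xi}$ for $\xi\ge0$. Together with $h-1=he^{-\theta}$, this gives

$$(1-\lambda\xi)e^{\theta\xi}=(h-\lambda\xi)e^{\theta\xi}-(h-1)e^{\theta\xi}\le h\big(1-e^{-\theta(1-\xi)}\big).$$

The variable $X_i$ is independent of $H_i(\theta)$. Therefore

$$\mathsf E\,G_i\le\kappa(1-\lambda\xi_i)e^{\theta\xi_i}P_{i-1}\le\kappa h\,(P_{i-1}-P_i).\tag{10}$$

**The case $f\ge3$.** Let $t=1/(f-1)\le1/2$ and $\theta=-\ln(1-t)$. Then $\theta\le t+t^2=\lambda(1-e^{-\theta})$, so $\theta$ is admissible, and $h=f-1$. We have $Z\le\sum_iG_i$. By (10), this sum has expectation at most $(f-1)\kappa$.

**The case $f=2$.** Here $\lambda=2$. If $a_1\ge r$, then (7) fails for all $i\ge2$. So $Z\le1-X_1$, and $\Phi=1-X_1$ proves both claims.

Suppose instead that $\mu=r/a_1>1$. Take $\theta=1.59$. Since $e^{-\theta}<0.204$, this value is admissible and $h-1<0.257$. We use a different exponent for the first index:

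$$Z\le(1-X_1)H_1(\ln2)+\sum_{i\ge2}G_i.\tag{11}$$

Since $\sum_{j>1}(a_j/a_1)\xi_j\ge\mu-\xi_1$, inequality (8) gives

$$\mathsf E\,H_1(\ln2)\le(2/e)^\mu e^{\xi_1}\le0.736\,e^{\xi_1}.$$

By (10), the sum in (11) has expectation at most $\kappa hP_1=\kappa(h-1)e^{\theta\xi_1}$.

For $\xi\in[0,1/2]$ we have $(1-2\xi)e^\xi\le(1-\xi)^2e^\xi\le1-\xi$. On the same interval, $e^{\theta\xi}\le1+2.5\xi$ by convexity, because $e^{\theta/2}<2.25$. The right side of (11) therefore has expectation at most

$$\kappa\big(0.736(1-\xi_1)+0.257(1+2.5\xi_1)\big)\le0.993\,\kappa\le\kappa.$$

**The estimator.** In both remaining cases we have bounded $Z$ by a sum of $d$ decreasing products, one per index, with total expectation at most $(f-1)\kappa$. If $d\le K$, let $\Phi$ be this sum.

If $d>K$, keep the first $K$ terms and replace the rest by $d\,e^{-\theta}H_K(\theta)$. When (7) holds for some $i>K$, we have $\sum_{j\le K}a_j+\sum_{j>K}a_jX_j<r$. In that case $e^{-\theta}H_K(\theta)\ge1$, so $Z\le\Phi$ still holds. By (9), the new term has expectation at most $dP_K$. Finally, $P_K\le\exp(-K/f^2)$, because $\theta\ge1/f$ and $1-\xi_j\ge1/f$. ∎

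### 3.5 Proof of Theorem 2

By Lemma 2, every outcome of Step 4 leads to a cover. By Lemma 3, Theorem 1 applies to each $u\in U$ that has helpers, with $\kappa=\kappa(u)$. The other vertices of $U$ add nothing. Using (5), the expected size is at most

$$\sum_{u\in U}\big(\lceil x(u)\rceil+(f-1)\kappa(u)\big)+\sum_{w\in W}fx(w)\le f\sum_vx(v).$$

There are at most $fm$ pairs consisting of a vertex and one of its helpers. Sorting them dominates the running time.

**Derandomization.** Take $K=\lceil f^2\ln(4fm/\eta)\rceil$, and let $\Phi_u$ be the estimator for $u$. For $p\in[0,1]^W$, let $\mathsf E_p$ denote expectation when the $X_w$ are independent with means $p(w)$. Define

$$F(p)=\sum_{u\in U}\lceil x(u)\rceil+\sum_{w\in W}p(w)+\sum_{u\in U}\mathsf E_p\Phi_u.$$

At the starting point $p(w)=fx(w)$, Theorem 1 gives $F(p)\le f\sum_vx(v)+\eta/4$. At a binary point $p$, the value $F(p)$ bounds the size of the cover that Step 5 produces from the sample $p$.

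Each $\mathsf E_p\Phi_u$ is nonincreasing in every coordinate. So raising one coordinate by $t$ raises $F$ by at most $t$. We first round all coordinates up to multiples of $1/R$, where $R=\lceil8n/\eta\rceil$. This costs at most $\eta/8$.

The function $F$ is affine in each coordinate. We fix the fractional coordinates one at a time, each to whichever of 0 and 1 gives the smaller value. This does not increase $F$.

We store the current expectation of every product. A coordinate is tested or changed by replacing one factor in each product that contains it. There are $O(fmK)$ factors in all, so this takes $O(fmK)$ operations.

**Precision.** By Step 3, each stored value is a positive constant with logarithm of magnitude $(fm)^{O(1)}$, multiplied by factors $(1-p(w))+p(w)g$ with $g=0$ or $\exp(-2)\le g\le1$. A factor vanishes only if $p(w)=1$. Such a coordinate never changes again, so we never divide by zero.

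We use floating-point numbers with $O(\log(fm/\eta))$ bits of mantissa and exponent. The numbers $p(w)$ and $1-p(w)$ are known exactly. Once the exponentials have been evaluated, we only add, multiply and divide nonnegative numbers. All relative errors can therefore be kept below any prescribed inverse polynomial $\zeta$ in $fm/\eta$.

An inexact comparison then raises $F$ by a factor of at most $1+3\zeta$. There are at most $n$ comparisons, and initially $F\le fnm+1$. For small enough $\zeta$, the total loss is at most $\eta/2$. The losses add up to at most $7\eta/8$. ∎

## 4 Proofs for the LP Algorithm

### 4.1 Proof of Lemma 4

(a) Each $D_t$ is nonincreasing. As $x$ grows, each set $A(x^{(t)})$ can only shrink, by Lemma 1. The range of summation in $\pi_v$ can also only shrink.

(b) For all $v$ and $t$,

$$\min\{tb(v),x'(v)\}\le\min\{tb(v),x(v)\}+\mathbf 1[x(v)<tb(v)]\,\big(x'(v)-x(v)\big).$$

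Evaluate the maximum defining $D_t(x')$ at the set $A=A(x^{(t)})$. This gives

$$D_t(x')\ge D_t(x)-\sum_{v:\,x(v)<tb(v)}\rho_v(A)\big(x'(v)-x(v)\big).$$

Multiply by $\beta^t$ and sum over $t$.

(c) Let $x^*$ be an optimal LP solution. Since $0\le x^*\le b$,

$$\min\{tb(v),x(v)+x^*(v)\}\ge\min\{(t-1)b(v),x(v)\}+x^*(v).$$

Since $D(x^*)=0$, we have $\sum_vx^*(v)\rho_v(A)\ge|A|$ for every $A$. Together these give $D_t(x+x^*)\le D_{t-1}(x)$, where $D_0=0$. Hence $\Psi(x+x^*)\le\beta\Psi(x)$. By (b),

$$\gamma\Psi(x)\le\Psi(x)-\Psi(x+x^*)\le\langle\pi(x),x^*\rangle\le L\max_v\pi_v(x).\qquad∎$$

### 4.2 Proof of Theorem 3

We call an execution of lines 6–7 a *step*. Its length $\delta$ exists and is at most $Tm$, because raising a coordinate by $Tm$ makes its price zero.

Initially every price is at most $m\sum_{t\ge1}\beta^t\le\tau$. Prices never increase, and $\tau$ is lowered to $\beta\tau$ only when all prices are below $\beta\tau$. So $\max_v\pi_v(x)\le\tau$ throughout, and Lemma 4(c) gives

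$$\tau\ge\gamma\Psi(x)/L.\tag{12}$$

All coordinates of $x$ are multiples of $1/Q$, and hence so is $D_T(x)$. Whenever the loop body is entered, therefore,

$$\Psi(x)\ge\beta^T/Q.\tag{13}$$

**Number of steps.** Suppose the loop body is entered with $\tau=\beta^im/\gamma$. By (12), (13) and $L\le m$, we have $\beta^i\ge\gamma^2\beta^T/(Qm^2)$. Hence

$$i\le T+\gamma^{-1}\ln(Qm^2/\gamma^2)\le T+2\gamma T\le2T.$$

So at most $3T$ values of $\tau$ are used.

While $\tau$ is fixed, no vertex enters $B$, and each step leaves fewer than $\beta|B|$ vertices in it. There are thus at most $1+\gamma^{-1}\ln n\le n/\gamma$ steps for each value of $\tau$. In particular the algorithm terminates. At that point $D(x^{(T)})=0$, so the output is feasible.

**Cost.** Consider a step starting from $x$. Put $x^\circ=x+(\delta-1/Q)\mathbf 1_B$ and $c=|B|(\delta-1/Q)$. By the choice of $\delta$, at least $\beta|B|$ vertices of $B$ have price at least $\beta\tau$ at $x^\circ$. Lemma 4(b), applied at $x^\circ$, gives

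$$\Psi(x)-\Psi(x^\circ)\ge\langle\pi(x^\circ),x^\circ-x\rangle\ge\beta^2\tau c.$$

Put $g=\beta^2\gamma/L$. By (12) and Lemma 4(a),

$$0\le\Psi(x+\delta\mathbf 1_B)\le(1-gc)\Psi(x)\le\exp(-gc)\,\Psi(x).$$

In particular, $gc\le1$ for the last step.

Let $c_{\rm tot}$ be the sum of $c$ over all steps. The potential starts at $\Psi(0)=m\sum_{t=1}^Tt\beta^t\le m/\gamma^2$, and (13) holds just before the last step. Using $\ln(1/\beta)\le\gamma/\beta$ and the definition of $T$,

$$g\,c_{\rm tot}\le1+\ln\frac{mQ}{\gamma^2}+T\ln\frac1\beta\le\gamma^2T+\frac{\gamma T}\beta.$$

Since $\gamma\le1/20$, it follows that

$$c_{\rm tot}\le\frac{1+\gamma}{\beta^3}\,LT\le\frac{1+\gamma}{1-3\gamma}\,LT\le(1+5\gamma)LT.$$

A step raises $\sum_vx(v)$ by at most $c+n/Q$. There are at most $3Tn/\gamma$ steps, so the terms $n/Q$ total at most $\gamma T\le\gamma LT$. The final vector therefore has $\sum_vx(v)\le(1+6\gamma)LT$. Since $x^{(T)}\le x/T$, the output has value at most $(1+6\gamma)L$.

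**Running time.** There are $O(T(1+\gamma^{-1}\log n))$ iterations. Each evaluates the prices $O(\log(QTm))$ times, and each evaluation takes $T$ flows. This gives the stated number of flows.

Multiplying the capacities of $\mathcal N(x^{(t)})$ by $tQ$ makes them integers of size at most $TQm^2$. The prices and $\tau$ are rationals with $O(T\log(1/\gamma))$ bits, and we compute them exactly. Apart from the flows, an evaluation takes $O(fmT)$ operations on such numbers. ∎

## 5 Partial Covering with Hard Capacities

Now only $m'$ of the edges have to be assigned, where $1\le m'\le m$. We assume that this is possible, and OPT denotes the optimum of the partial problem.

Saha and Khuller [19] add a dummy vertex that takes the uncovered edges, which raises the edge size to $f+1$. We use their reduction for the LP. To keep the factor $f$, we enforce the capacity of the dummy vertex by pipage rounding [1] on the estimator, as in Harvey and Olver [14].

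**Theorem 5.** *For every $\varepsilon\in(0,1]$, a solution of unweighted partial cover with hard capacities of size at most $(f+\varepsilon)\mathrm{OPT}+1$ can be found deterministically in time $m^{1+o(1)}(f/\varepsilon)^{O(1)}$.*

*Proof.* Add a new vertex $o$ to every edge, add one further edge $\{o\}$, and set $b(o)=1$ and $k(o)=m-m'+1$. The resulting full cover instance has optimum $\mathrm{OPT}+1$.

Apply Theorem 3 with $\gamma=1/\lceil24f/\varepsilon\rceil$. The edge $\{o\}$ forces $x(o)=1$ and uses one unit of the capacity of $o$. Discard this edge and lower $k(o)$ to $m-m'$. Since $\mathrm{OPT}\ge1$, we have

$$\sum_{v\ne o}x(v)\le(1+12\gamma)\mathrm{OPT},\qquad\sum_{e\in E}y(e,o)\le m-m'.$$

Carry out Steps 1 and 2 with the original value of $f$, so that $o\in U$. We still have $Y(e)>0$, because $e$ has at most $f$ vertices in $W$ and each has $y$-value below $1/f$.

We make one change. If all original endpoints of $e$ lie in $W$, we replace $f-1$ by $f$ in the definition of $z(e)$. Both inequalities in (6) then hold for every edge with a helper. The changed edges contain no vertex of $U\setminus\{o\}$. So Steps 3 and 5 and their analysis apply unchanged to $U\setminus\{o\}$. Define $F$ as in Section 3.5, omitting $o$, with $\eta=\varepsilon/2$.

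The load on $o$ is

$$\sum_e\sigma(e,o)\big(1-z(e)X_{w(e)}\big).$$

Let $p_0(w)=fx(w)$. Every edge with a helper satisfies $z(e)p_0(w(e))\ge1-Y(e)$. With $p_0$ in place of $X$, the load is therefore at most $\sum_ey(e,o)\le m-m'$. Put

$$c(w)=\sum_{e:\,w(e)=w}\big(\sigma(e,o)z(e)\big)^{\uparrow}.$$

Any binary $X$ with $\langle c,X\rangle\ge\langle c,p_0\rangle$ then overloads $o$ by at most $m/(4fm)\le1/8$.

We round $p_0$ without ever decreasing $\langle c,p\rangle$. First round all coordinates up to multiples of $1/R$. Then fix those with $c(w)=0$ as in Section 3.5.

Next, pair up the remaining fractional coordinates. For a pair $w,w'$, consider the segment of points

$$\big(p(w)+t/c(w),\ p(w')-t/c(w')\big)$$

that lie in $[0,1]^2$. The value $\langle c,p\rangle$ is constant on this segment. In the expectation of a decreasing product, the coefficient of $p(w)p(w')$ is nonnegative. Hence $F$ is concave in $t$, and moving to the better endpoint does not increase $F$. At that endpoint at least one of the two coordinates is binary. We round the other up to a multiple of $1/R$.

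We process all pairs, form new pairs, and repeat. After $O(\log n)$ rounds, each taking $O(fmK)$ operations, at most one coordinate is fractional. We set it to 1, which raises $F$ by at most 1.

There are at most $n$ decisions in total, so the precision analysis of Section 3.5 applies. The additional roundings to multiples of $1/R$ cost at most $\eta/8$.

Step 5 only adds vertices, so it does not increase the load on $o$. The total overload is at most $1/2+1/8<1$. As in the proof of Lemma 2, a maximum flow gives an integral assignment that respects all capacities. At most $m-m'$ edges go to $o$. Deleting $o$ leaves a partial cover of size at most

$$f(1+12\gamma)\mathrm{OPT}+\eta+1\le(f+\varepsilon)\mathrm{OPT}+1.$$

The running time is bounded as in Theorem 4. ∎
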